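# CUTOFF FOR THE HYBRID METROPOLIS CHAIN ON PERMUTATIONS

Claude

*Autonomous unpublished manuscript*

We determine the mixing time of Păun's hybrid Metropolis chain for the Mallows model through Cayley metric on $\mathbb S_n$, with fixed parameter $0<\theta<1$. One sweep contracts relative entropy by a factor independent of $n$, and the worst-case total variation distance has cutoff at $\log n/\log\frac1{1-\theta}$ sweeps. The previous bound was exponential in $n$. For the accelerated chain with $s\to\infty$ Metropolis factors, the cutoff is at $\log s/\log\frac1{1-\theta}$. Started from the mode and timed in proposals, the full hybrid chain is asymptotically faster than the random transposition Metropolis chain if $\theta>\theta_c=0.7968\ldots$, and slower if $\theta<\theta_c$.

*AMS 2020 Subject Classification:* 60J10, 60B15, 65C05.

*Key words:* hybrid Metropolis chain, systematic scan, Mallows model, Ewens distribution, relative entropy, cutoff.

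## 1. RELATIVE ENTROPY ALONG NESTED PARTITIONS

The hybrid chain of Păun [9] is a product of Metropolis matrices acting inside the blocks of finer and finer partitions. That article ends with the belief that, on $\mathbb S_n$, it works better than the ordinary Metropolis chain. We ask how many sweeps it needs for the example treated there, and for which parameters the belief is correct. The answers are Theorems 3.1 and 3.2. The $G$ method of [9] multiplies one estimate for each partition. In this section we give a substitute in which the estimates are added.

Set $\langle m\rangle=\{1,\dots,m\}$. For $a,b\ge0$, define

$$\eta(a,b)=a\log\frac ab-a+b\ \ge 0,$$

with $\eta(0,b)=b$, and $\eta(a,0)=\infty$ if $a>0$. The relative entropy of two probability distributions on a finite set is $D(\mu\|\pi)=\sum_x\eta(\mu(x),\pi(x))$. We shall use Pinsker's inequality, $\|\mu-\pi\|_1^2\le2D(\mu\|\pi)$.

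*Remark* 1.1. The function $\eta$ has the following elementary properties.

(a) It is homogeneous of degree one and convex, hence subadditive.

(b) $at\le\eta(a,b)+b(e^t-1)$ for all real $t$.

(c) By Taylor's formula in $a$,
$$\frac{(a-b)^2}{2\max(a,b)}\le\eta(a,b)\le\frac{(a-b)^2}{2\min(a,b)}.$$

(d) For $b,z>0$ we have $\eta(a,z)=\eta(a,b)+(a-b)\log(b/z)+\eta(b,z)$. Applying (b) with $t=\varepsilon^{-1}\log(b/z)$, where $\varepsilon>0$, gives
$$\eta(a,z)\le(1+\varepsilon)\eta(a,b)+\eta(b,z)+\varepsilon b(e^t-1-t).$$
For $\varepsilon=z=1$ this reads
$$\eta(a,1)\le2\eta(a,b)+(b-1)^2.\tag{1.1}$$
For $b,z\in[\theta,1/\theta]$, where $0<\theta<1$, it gives
$$\eta(a,z)\le(1+\varepsilon)\eta(a,b)+c(\theta,\varepsilon)(b-z)^2,\qquad\forall a\ge0.\tag{1.2}$$

Let $\pi$ be a positive probability distribution on a finite set $S$. The following identity is standard.

THEOREM 1.2. *Let $R$ be a stochastic matrix, reversible with respect to $\pi$. Let $\nu$ be a probability distribution and $\nu'=\nu R$. Then*
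$$D(\nu\|\pi)-D(\nu'\|\pi)=\sum_{x,y}\eta\big(\nu(x)R(x,y),\ \nu'(y)R(y,x)\big).$$

*Proof.* Both arguments of $\eta$ sum to $1$, and $R(x,y)/R(y,x)=\pi(y)/\pi(x)$ when $R(x,y)>0$. So the right-hand side equals $\sum_{x,y}\nu(x)R(x,y)\log\frac{\nu(x)\pi(y)}{\pi(x)\nu'(y)}$, which is the left-hand side. $\square$

For $K\subseteq S$, write $\mu^K$ for $\mu$ conditioned on $K$. For a partition $\Delta$, write $D_\Delta(\mu\|\pi)=\sum_{K\in\Delta}\eta(\mu(K),\pi(K))$.

Let $\Delta_1=(S),\Delta_2,\dots,\Delta_{s+1}$ be partitions of $S$, each finer than the preceding one. For $l\in\langle s\rangle$, let $P_l$ be a stochastic matrix that preserves $\pi$ and is block diagonal with respect to $\Delta_l$. Define $P^*(x,\cdot)=\pi^K$ for $x\in K\in\Delta_{s+1}$, and set
$$P=P_1P_2\cdots P_sP^*.$$

*Definition* 1.3. Let $\alpha,\beta\ge0$. We say that $P_l$ is $(\alpha,\beta)$-*dissipative* if, for every $K\in\Delta_l$ and every probability distribution $\nu$ on $K$,
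$$D_{\Delta_{l+1}}(\nu P_l\|\pi^K)\le\alpha\big[D(\nu\|\pi^K)-D(\nu P_l\|\pi^K)\big]+\beta.$$

This condition concerns only the choice of the next block. It does not require $P_l$ to mix quickly inside $K$.

THEOREM 1.4. *If $P_l$ is $(\alpha,\beta_l)$-dissipative for every $l\in\langle s\rangle$, then, for every probability distribution $\mu$,*
$$D(\mu P\|\pi)\le\frac\alpha{1+\alpha}D(\mu\|\pi)+\frac1{1+\alpha}\sum_{l=1}^s\beta_l.$$

*Proof.* Set $\mu_0=\mu$, $\mu_l=\mu_{l-1}P_l$ and $h_l=D_{\Delta_{l+1}}(\mu_l\|\pi)$. Then $h_0=0$ and $h_s=D(\mu P\|\pi)$.

The distributions $\mu_{l-1}$ and $\mu_l$ give the same mass to each $K\in\Delta_l$, and $\mu_l^K=\mu_{l-1}^KP_l$. The chain rule for relative entropy therefore gives
$$h_l-h_{l-1}=\sum_{K\in\Delta_l}\mu_{l-1}(K)\,D_{\Delta_{l+1}}(\mu_l^K\|\pi^K)$$
and
$$D(\mu_{l-1}\|\pi)-D(\mu_l\|\pi)=\sum_{K\in\Delta_l}\mu_{l-1}(K)\big[D(\mu_{l-1}^K\|\pi^K)-D(\mu_l^K\|\pi^K)\big].$$
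Apply the hypothesis and sum over $l$. Since $D(\mu_s\|\pi)\ge h_s$, we obtain $h_s\le\alpha[D(\mu\|\pi)-h_s]+\sum_l\beta_l$. $\square$

*Remark* 1.5. Morris [8] decomposes the entropy of a shuffle position by position. Blanca and Rafid [2] telescope the entropy lost during a scan, for heat-bath updates with bounded interaction degree. Theorem 1.4 uses both ideas. The main work lies in verifying its hypothesis with the best constant.

## 2. THE HYBRID CHAIN FOR THE CAYLEY METRIC

Fix $0<\theta<1$ and $\sigma_0\in\mathbb S_n$. The Mallows model through Cayley metric is
$$\pi(\sigma)\propto\theta^{\,n-\mathrm{cyc}(\sigma_0^{-1}\sigma)},$$
where $\mathrm{cyc}$ counts cycles. When $\sigma_0$ is the identity, it is the Ewens distribution with parameter $1/\theta$.

We recall the chain of [9, Section 3]. Two permutations lie in the same block of $\Delta_l$ if they agree at $1,\dots,l-1$. For each $m>l$, the matrix $P_l$ moves from $\sigma$ to $\tau=\sigma\circ(l,m)$ with probability
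$$\frac1{n-l+\theta}\min\Big(1,\frac{\pi(\tau)}{\pi(\sigma)}\Big),$$
and otherwise it stays at $\sigma$. For $s\in\langle n-1\rangle$, set $P=P_1\cdots P_sP^*$. We call one step of $P$ a *sweep*. If $s=n-1$, then $P^*$ is the identity matrix and we speak of the *full chain*. It is a Fisher–Yates shuffle with a Metropolis test at every swap.

The contraction factor obtained in [9] is at least $1-\frac n{n-s}\theta^s$ (see Remark 3.1 there), and we know of no later mixing bound for this chain. The later article [10] gives a different, exact sampler for $\pi$.

The random transposition Metropolis chain for $\pi$ was analyzed by Diaconis and Hanlon [3] and by Jiang [7], who project it onto cycle types and use Jack polynomials. The scan is not invariant under conjugation, so that projection is unavailable here. Sharp results on other systematic scans include [4], based on Hecke algebras, and [1], for the mean-field Potts model.

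We first reduce the problem to a single matrix. Multiply on the left by $\sigma_0^{-1}$ and relabel $i$ as $n+1-i$. From now on, $\sigma_0$ is the identity and $P_l$ proposes $\sigma\circ(j,k)$ with $j<k$. We call $k=n+1-l$ the *pivot*.

A block $K\in\Delta_l$ prescribes $\sigma(k+1),\dots,\sigma(n)$. For $\sigma\in K$, erase $k+1,\dots,n$ from the cycles of $\sigma$ to obtain $\hat\sigma\in\mathbb S_k$. Then $\hat\sigma(i)$ is found by following $\sigma$ from $\sigma(i)$ until it enters $\langle k\rangle$. This rule is a bijection that depends only on $K$, and the number of erased cycles also depends only on $K$.

Consequently, $\sigma\mapsto\hat\sigma$ identifies $K$ with $\mathbb S_k$ and commutes with right multiplication by $\mathbb S_k$. It takes $\pi^K$ to the same model on $\mathbb S_k$, denoted $\pi_k$. The blocks of $\Delta_{l+1}$ inside $K$ correspond to the values of $\hat\sigma(k)$.

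So let $k\ge2$, and set
$$\kappa=\frac{1-\theta}\theta,\qquad N=k-1+\theta,\qquad L=k-1+\frac1\theta=N+\kappa+1-\theta.$$
For $\sigma\in\mathbb S_k$, let $C(\sigma)$ be the cycle containing $k$, and write $\sigma^{(j)}=\sigma\circ(j,k)$ for $j<k$. The move $(\sigma,j)$ is a *split* if $j\in C(\sigma)$ and a *merge* otherwise. Set $w_j(\sigma)=1$ for a split and $w_j(\sigma)=\theta$ for a merge. Every block of $P_l$ is a copy of the reversible matrix $R$ given by
$$R(\sigma,\sigma^{(j)})=\frac{w_j(\sigma)}N,\qquad R(\sigma,\sigma)=\frac{\theta+(1-\theta)(k-|C(\sigma)|)}N.$$
Inserting $k$ into a permutation of $\langle k-1\rangle$ shows that the law $p$ of $\sigma(k)$ under $\pi_k$ is
$$p(y)=\frac1L\quad(y<k),\qquad p(k)=\frac1{\theta L}.$$

Let $X$ have an arbitrary law $\nu$ on $\mathbb S_k$. Let $X'$ be obtained from $X$ by one step of $R$, and let $\nu'$ be its law. For $y\in\langle k\rangle$, define
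$$q(y)=\Pr(X(k)=y),\qquad v(y)=\Pr(y\in C(X)),$$
and define $q',v'$ in the same way from $X'$. Set
$$u=\theta+\kappa v'+(1-\theta)v,\qquad\delta=D(\nu\|\pi_k)-D(\nu'\|\pi_k).$$
Note that $\theta\le u\le1/\theta$ and $u(k)=1/\theta$. To verify Definition 1.3, we must bound $D(q'\|p)$ in terms of $\delta$.

In the sum for $\delta$ given by Theorem 1.2, let $\delta_0$ be the contribution of the diagonal and $\delta_1$ that of the merges. Thus $\delta_0+\delta_1\le\delta$.

THEOREM 2.1. *For every $k\ge2$ and every $\nu$,*

(i) $\displaystyle\sum_y\eta(Lq'(y),u(y))\le\kappa N\delta_1+\frac{(1-\theta)^2}{2\theta}\sum_y(q(y)-q'(y))^2$;

(ii) $\displaystyle\sum_{y<k}(u(y)-1)^2\le2\kappa^2N\delta_1$;

(iii) $\displaystyle\sum_y(q(y)-q'(y))^2\le N\delta_0/\theta$.

*Proof.* The merges $(\sigma,j)$ correspond bijectively to the splits $(\tau,j)$, with $\tau=\sigma^{(j)}$. Hence
$$N\delta_1=\sum_{(\sigma,j)\text{ merge}}\eta\big(\theta\nu(\sigma),\nu'(\sigma^{(j)})\big).\tag{2.1}$$

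(i) Set
$$a(y)=\theta\,\mathbf E\big[(k-|C(X)|)\,1_{\{X(k)=y\}}\big],\qquad r=v'-q'.$$
Group the terms of (2.1) according to $y=\sigma(k)=\tau(j)$. A permutation $\tau$ occurs in the group of $y$ exactly when $y\in C(\tau)$ and $\tau(k)\ne y$, and then it occurs once. Subadditivity gives
$$\sum_y\eta(a(y),r(y))\le N\delta_1.$$

The event $X'(k)=y$ arises from holding, from a split, or from a merge. In the last two cases $j=X^{-1}(y)$. Therefore
$$Nq'=(\theta q+\kappa a)+(v-q)+\theta(1-v).$$
With $z=\kappa q'+(1-\theta)(v-q)\ge0$, it follows that
$$Lq'=\kappa a+[\theta+(1-\theta)q']+z,\qquad u=\kappa r+[\theta+(1-\theta)q]+z.$$
Now apply Remark 1.1(a) to these decompositions, and Remark 1.1(c) to the brackets.

(ii) Grouping (2.1) according to $j$ gives $\sum_{j<k}\eta(\theta(1-v(j)),v'(j))\le N\delta_1$. Both arguments of $\eta$ are at most $1$, and $u-1=\kappa(v'-\theta(1-v))$. Apply Remark 1.1(c).

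(iii) Since $R(\sigma,\sigma)\ge\theta/N$, we have $N\delta_0\ge\theta D(\nu\|\nu')\ge\theta D(q\|q')$. Since $q-q'$ has sum zero,
$$\sum_y(q(y)-q'(y))^2\le\tfrac12\|q-q'\|_1^2\le D(q\|q').\qquad\square$$

THEOREM 2.2. *For every $k\ge2$ and every $\nu$, we have $D(q'\|p)\le2\kappa(1+\kappa)\delta$.*

*Proof.* We have $Lp(k)=u(k)$, and $Lp(y)=1$ for $y<k$. By (1.1) and Theorem 2.1,
$$LD(q'\|p)\le2\sum_y\eta(Lq'(y),u(y))+\sum_{y<k}(u(y)-1)^2\le(2\kappa+2\kappa^2)N\delta_1+\kappa^2N\delta_0.$$
Finally, $N\le L$. $\square$

To locate the cutoff we need the constant $\kappa$ in place of $2\kappa(1+\kappa)$. Theorem 2.1(i) already has this constant, so it remains to show that $u$ is nearly constant.

The idea is as follows. If $u$ is far from constant, different parts of the cycles carry different kinds of labels. A move then leaves a seam which reveals where it was made, and this dissipates much entropy. We detect the seam with a truncated Hilbert transform along the cycles. Paying for local averaging with entropy dissipation is in the spirit of [6].

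A bar denotes the average of a function over $\langle k\rangle$.

THEOREM 2.3. *For every $\varepsilon>0$ there is $c=c(\theta,\varepsilon)$ such that, for every $k\ge2$ and every $\nu$,*
$$\sum_y(u(y)-\bar u)^2\le\varepsilon N\delta+c.$$

*Proof.* It is enough to prove the inequality for $v$ and for $v'$. Let $g(\sigma,y)$ be either of the functions
$$g_0(\sigma,y)=1_{\{y\in C(\sigma)\}},\qquad g_1(\sigma,y)=\Pr(y\in C(X')\mid X=\sigma).$$
Then $\mathbf Eg(X,y)$ is $v(y)$ or $v'(y)$, respectively. Set
$$\psi(y)=\mathbf E[g(X,y)-\bar g(X)],\qquad\Psi=\sum_y\psi(y)^2.$$
We have $|\psi|\le1$, and we must bound $\Psi$.

*Step* 1. *Weights of bounded variation.* For $f:\langle k\rangle\to\mathbf R$ and $\tau\in\mathbb S_k$, set $V_\tau(f)=\sum_x|f(\tau x)-f(x)|$. For $j<k$, define
$$\omega(\sigma,j)=\frac{\bar g(\sigma)-g(\sigma,j)}{w_j(\sigma)},\qquad f_\tau(j)=w_j(\tau)\,\omega(\tau^{(j)},j),$$
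and set $f_\tau(k)=0$. Then $|\omega|\le1/\theta$. We claim that
$$V_\sigma(g(\sigma,\cdot))\le2,\qquad V_\tau(f_\tau)\le11/\theta.\tag{2.2}$$

If $y$ lies in a cycle $C'\ne C(\sigma)$, then $g_1(\sigma,y)=\theta|C'|/N$. If $y=\sigma^{-i}(k)$ with $0\le i<|C(\sigma)|$, then exactly $i$ splits separate $y$ from $k$, so $g_1(\sigma,y)=1-i/N$. This proves the first inequality. Writing $C=C(\sigma)$, it also gives
$$\bar g_0(\sigma)=\frac{|C|}k,\qquad\bar g_1(\sigma)=\frac1k\Big(|C|-\frac{|C|(|C|-1)}{2N}+\frac\theta N\sum_{C'\ne C}|C'|^2\Big).$$

Suppose that $j\notin C(\tau)$. The cycle lengths of $\tau^{(j)}$, and the length of $C(\tau^{(j)})$, depend only on which cycle of $\tau$ contains $j$. Moreover, $\tau^{(j)}$ leads from $j$ to $k$ in $|C(\tau)|$ steps. Hence $f_\tau$ is constant on every cycle other than $C(\tau)$.

Suppose next that $j=\tau^i(k)$ with $1\le i<|C(\tau)|$. In $\tau^{(j)}$, the cycles of $j$ and $k$ have lengths $i$ and $|C(\tau)|-i$. When $i$ increases by one, $\bar g(\tau^{(j)})$ changes by at most $7/k$ and $g(\tau^{(j)},j)$ by at most $2/k$; here we use $k/N\le2$. These changes contribute at most $9/\theta$ to $V_\tau(f_\tau)$. The two terms involving $k$ contribute at most $2/\theta$. This proves (2.2).

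*Step* 2. *Averages along cycles.* Let $M\ge1$ be an integer and $H=\sum_{i=1}^M1/i$. Define
$$A_\tau^\pm(x)=\frac1H\sum_{i=1}^M\frac{\psi(\tau^{\pm i}x)}i,\qquad J_\tau=A^+_\tau-A^-_\tau.$$
Since $\sum_x|f(\tau^{\pm i}x)-f(x)|\le iV_\tau(f)$, summation by parts gives
$$\Big|\sum_xf(x)\big(A_\tau^\pm(x)-\psi(x)\big)\Big|\le MV_\tau(f).\tag{2.3}$$
Composition with $\tau$ is a unitary operator on $\ell^2(\langle k\rangle)$. The sums $\sum_{i=1}^M\sin(i\xi)/i$ are bounded uniformly in $M$ and in real $\xi$ (see [11, Chapter II]). Diagonalizing the operator, we obtain an absolute constant $c_0$ such that
$$\sum_xJ_\tau(x)^2\le c_0\Psi/H^2,\qquad\forall\tau\in\mathbb S_k.\tag{2.4}$$

Consider
$$I=\mathbf E\sum_{j<k}w_j(X)\,\omega(X,j)\big(A_X^+(k)-A_X^-(j)\big).$$
The summand equals $(g(X,j)-\bar g(X))(A_X^-(j)-A_X^+(k))$. Adding the term $j=k$ changes the sum by at most $2$, and then the terms containing $A_X^+(k)$ cancel. By (2.2), (2.3) and the definition of $\psi$,
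$$I\ge\Psi-2M-2.\tag{2.5}$$

*Step* 3. *Short moves.* Apply Remark 1.1(b) to the off-diagonal terms in Theorem 1.2. For every real function $F$, we get
$$\mathbf E\sum_{j<k}w_j(X)F(X^{(j)},j)\le N\delta+\mathbf E\sum_{j<k}w_j(X')\big(e^{F(X',j)}-1\big).\tag{2.6}$$

Exactly one of $\sigma,\sigma^{(j)}$ has $j$ and $k$ in different cycles. Call $(\sigma,j)$ *short* if one of these two cycles has length at most $M$. Every permutation admits at most $2M$ short splits, and the reverse of a short merge is a short split. Let $\lambda>0$, and take for $F$ in (2.6) the indicator of short splits multiplied by $\lambda$. We obtain
$$W:=\mathbf E\sum_{j<k}w_j(X)1_{\{(X,j)\text{ short}\}}\le2M+\frac{N\delta+2Me^\lambda}\lambda.\tag{2.7}$$

If $(\sigma,j)$ is not short and $\tau=\sigma^{(j)}$, then $\tau^i(j)=\sigma^i(k)$ and $\tau^{-i}(j)=\sigma^{-i}(j)$ for all $i\in\langle M\rangle$. In that case $A_\sigma^+(k)-A_\sigma^-(j)=J_\tau(j)$. Consequently,
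$$I\le I'+\frac{4W}\theta,\qquad\text{where }I'=\mathbf E\sum_{j<k}w_j(X)\,\omega(X,j)\,J_{X^{(j)}}(j).\tag{2.8}$$

*Step* 4. *The seam.* Now take $F(\tau,j)=\lambda\,\omega(\tau^{(j)},j)J_\tau(j)$ in (2.6). The left-hand side is $\lambda I'$. Since $|F|\le2\lambda/\theta$, we have
$$e^F-1\le F+\lambda\Lambda J_\tau(j)^2,\qquad\text{where }\Lambda=\lambda\theta^{-2}e^{2\lambda/\theta}.$$
By (2.2), (2.3) and (2.4),
$$I'\le\frac{N\delta}\lambda+\mathbf E\sum_xf_{X'}(x)J_{X'}(x)+\frac{c_0\Lambda\Psi}{H^2}\le\frac{N\delta}\lambda+\frac{22M}\theta+\frac{c_0\Lambda\Psi}{H^2}.$$
Together with (2.5), (2.7) and (2.8), this gives
$$\Psi\le\frac{1+4/\theta}\lambda N\delta+\frac{c_0\Lambda}{H^2}\Psi+c(\theta,\lambda,M).$$
Choose $\lambda$ so that $2(1+4/\theta)/\lambda\le\varepsilon$, and then $M$ so that $c_0\Lambda/H^2\le1/2$. Neither choice depends on $k$ or $\nu$. $\square$

THEOREM 2.4. *For every $\varepsilon>0$ there is $c=c(\theta,\varepsilon)$ such that, for every $k\ge2$ and every $\nu$,*
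$$D(q'\|p)\le(\kappa+\varepsilon)\delta+\frac ck.$$

*Proof.* Let $U$ be uniform on $\langle k\rangle$. Since $p\ge1/L$,
$$D(q'\|p)\le D(q'\|U)+\log(L/k)\le D(q'\|U)+\kappa/k.$$
The sum $\sum_y\eta(Lq'(y),z)$ is smallest at $z=L/k$, where it equals $LD(q'\|U)$. Take $z=\bar u$ instead. Use (1.2), Theorem 2.1(i) and $\sum_y(q(y)-q'(y))^2\le2$. For any $\varepsilon_1>0$,
$$LD(q'\|U)\le(1+\varepsilon_1)(\kappa N\delta+\kappa)+c(\theta,\varepsilon_1)\sum_y(u(y)-\bar u)^2.$$
Choose $\varepsilon_1=\varepsilon/(2\kappa)$. Apply Theorem 2.3 with $\varepsilon/(2c(\theta,\varepsilon_1))$ in place of $\varepsilon$, and divide by $L\ge k\ge N$. $\square$

We can now return to the sweep.

THEOREM 2.5. *Let $0<\theta<1$, $n\ge2$ and $s\in\langle n-1\rangle$. Let $\mu$ be any probability distribution on $\mathbb S_n$.*

(i) *We have*
$$D(\mu P\|\pi)\le\rho\,D(\mu\|\pi),\qquad\text{where }\rho=\frac{2(1-\theta)}{1+(1-\theta)^2}<1.$$

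(ii) *For every $\varepsilon>0$ there is $c$, depending only on $\theta$ and $\varepsilon$, such that*
$$D(\mu P\|\pi)\le(1-\theta+\varepsilon)D(\mu\|\pi)+c\log(s+1).$$

(iii) *For every $t\ge0$,*
$$\|\mu P^t-\pi\|_1^2\le2\rho^t\sum_{k=2}^n\log\Big(k-1+\frac1\theta\Big).$$

*Proof.* (i) Apply Theorems 1.4 and 2.2 with $\alpha=2\kappa(1+\kappa)=2(1-\theta)/\theta^2$ and $\beta_l=0$.

(ii) Apply Theorems 1.4 and 2.4. Here $\kappa/(1+\kappa)=1-\theta$ and $\sum_{k=n-s+1}^n1/k\le\log(s+1)$.

(iii) By the formula for $p$, the sum is $\log(1/\min\pi)$, which bounds $D(\mu\|\pi)$. Use (i) and Pinsker's inequality. $\square$

## 3. CUTOFF AND COMPARISON WITH THE METROPOLIS CHAIN

The next theorem covers the full chain and all the accelerated chains with $s\to\infty$. Its lower bound adapts the fixed point argument of Diaconis and Shahshahani [5].

THEOREM 3.1. *Fix $0<\theta<1$. Let $s=s(n)\in\langle n-1\rangle$ tend to infinity, and set*
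$$t_*=\frac{\log s}{\log\frac1{1-\theta}}.$$
*Then, for every $0<\varepsilon<1$, as $n\to\infty$,*

(i) $\displaystyle\max_\sigma\|P^{\lceil(1+\varepsilon)t_*\rceil}(\sigma,\cdot)-\pi\|_1\to0$;

(ii) $\displaystyle\|P^{\lfloor(1-\varepsilon)t_*\rfloor}(\sigma_0,\cdot)-\pi\|_1\to2$.

*Proof.* (i) By passing to subsequences, it suffices to treat two cases. In both, we use that the distribution after one sweep is a mixture of the $\pi^K$, $K\in\Delta_{s+1}$.

*Case* 1. $s\ge n^{1/3}$. By the formula for $p$, every $K\in\Delta_{s+1}$ has $\pi(K)\ge(\theta/n)^s$. So the relative entropy after one sweep is at most $s\log(n/\theta)$.

Choose $\gamma\in(1-\theta,1)$ such that $\log s/\log(1/\gamma)\le(1+\varepsilon/2)t_*$. By Theorem 2.5(ii), after $\lceil(1+\varepsilon/2)t_*\rceil$ further sweeps the relative entropy is at most
$$\log(n/\theta)+\frac{c\log(s+1)}{1-\gamma}=O(\log n).$$
At least $\varepsilon t_*/2-2$ sweeps remain, and $t_*$ has order $\log n$. By Theorem 2.5(i), they reduce the relative entropy to $o(1)$. Pinsker's inequality finishes this case.

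*Case* 2. $s<n^{1/3}$. It suffices to estimate $\mu_t=\pi^KP^t$ uniformly in $K\in\Delta_{s+1}$. Let $T=\{n-s+1,\dots,n\}$ be the set of pivots. Let $B=T\cup\sigma(T)$, which is the same for all $\sigma\in K$. Let $\Gamma$ be the group of permutations that fix $B$ pointwise.

Conjugation by $\Gamma$ preserves $\pi$, $K$ and the matrices $P_1,\dots,P_s,P^*$. Hence it preserves $\mu_t$. It also acts transitively on the blocks of $\Delta_{s+1}$ that make up
$$G=\{\tau\mid\tau(T)\cap B=\emptyset\}.$$
Since $\mu_t$ is proportional to $\pi$ on each block, it is proportional to $\pi$ on all of $G$. Thus
$$\|\mu_t-\pi\|_1\le2\max\big(\mu_t(G^c),\pi(G^c)\big).$$
We have $\pi(G^c)\le2s^2/(\theta n)$.

Call a move $(\tau,j)$ *bad* if $j\in T$ or $\tau(j)\in B$. Each Metropolis step makes a bad move with probability at most $3s/(n-s)$. In the absence of bad moves, the value at a pivot changes only during its own step, and it then leaves $B$. The matrix $P^*$ does not change the values on $T$. Whatever the current state, a step holds with probability at most $1-\theta+\theta^2/N$, and $N\ge n-s$. Therefore
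$$\mu_t(G^c)\le s\Big(1-\theta+\frac1{n-s}\Big)^t+\frac{3s^2t}{n-s}.$$
This tends to zero for $t=\lceil(1+\varepsilon)t_*\rceil-1$.

(ii) Write $N_k=k-1+\theta$. We realize the step with pivot $k$ as follows. Propose each $j<k$ with probability $1/N_k$, and otherwise propose nothing. Accept a proposal if an independent uniform variable $\xi\in[0,1]$ is at most $w_j$.

Say that the step *hits* $j$ and $k$ if $j$ is proposed and $\xi\le\theta$. The hits made by different steps are independent. Every proposal involving a fixed point is a merge. Hence, starting from the identity, a pivot that has never been hit is still a fixed point.

Set $m=\lfloor s/\log s\rfloor$ and $t=\lfloor(1-\varepsilon)t_*\rfloor$. Let $Z$ count the indices $k>n-m$ that are not hit during $t$ sweeps. For large $n$, these indices are pivots and $N_k\ge n/2$. Such an index escapes one sweep with probability
$$\Big(1-\frac{\theta(k-1)}{N_k}\Big)\prod_{k'>k}\Big(1-\frac\theta{N_{k'}}\Big)\ge(1-\theta)\Big(1-\frac2n\Big)^m.$$
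Since $mt=O(n)$, there is $c>0$ such that
$$\mathbf EZ\ge c\,\frac{s(1-\theta)^t}{\log s}\ge c\,\frac{s^\varepsilon}{\log s}\to\infty.\tag{3.1}$$

For two such indices $i<k$, compare the probability that both escape a step with the product of their separate probabilities. The ratio is at most $1$ for pivots above $k$, and equals $1$ for pivots below $k$. For the pivot $k$ it is $(1-\theta/N_k)^{-1}$. It follows that
$$\operatorname{Var}Z\le\mathbf EZ+\big((1-2/n)^{-t}-1\big)(\mathbf EZ)^2=o\big((\mathbf EZ)^2\big).$$
So the number of fixed points at time $t$ tends to infinity in probability. Under $\pi$, its mean is $n/(\theta n+1-\theta)\le1/\theta$. This proves (ii). $\square$

In particular, the constant $1-\theta$ in Theorem 2.5(ii) cannot be lowered, since Case 1 would then contradict (ii). Also, the accelerated chain needs asymptotically as many sweeps as the full chain whenever $s=n^{1-o(1)}$.

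We turn to the comparison proposed in [9]. The *random transposition Metropolis chain* proposes $\sigma\circ(i,j)$, with $\{i,j\}$ a uniform pair, and accepts by the Metropolis rule for $\pi$. Jiang [7, Theorem 2.1] proved that, for fixed $0<\theta<1$ and started from $\sigma_0$, it has total variation cutoff at $\frac1{2\theta}n\log n$ steps. We count time in proposals, charging $n-1$ for a sweep of the full hybrid chain.

THEOREM 3.2. *Fix $0<\theta<1$ and $0<b<2$. Let $T_{\rm hyb}$ and $T_{\rm Met}$ be the numbers of proposals needed to bring the $\ell^1$ distance from $\pi$ below $b$, starting from $\sigma_0$, for the full hybrid chain and for the random transposition Metropolis chain. Then*
$$\lim_{n\to\infty}\frac{T_{\rm hyb}}{T_{\rm Met}}=\frac{2\theta}{\log\frac1{1-\theta}}.$$
*Let $\theta_c=0.7968\ldots$ be the root of $1-\theta=e^{-2\theta}$ in $(0,1)$. The limit is greater than $1$ for $\theta<\theta_c$ and less than $1$ for $\theta>\theta_c$. For $\theta>\theta_c$, the hybrid chain is also asymptotically faster when each chain starts from its worst state.*

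*Proof.* The limit follows from Theorem 3.1, with $s=n-1$, and Jiang's theorem. The function $\theta^{-1}\log\frac1{1-\theta}$ increases from $1$ to $\infty$ on $(0,1)$, and equals $2$ at $\theta_c$. For the last assertion, Theorem 3.1 shows that the worst start does not change the leading term of $T_{\rm hyb}$. It cannot decrease $T_{\rm Met}$. $\square$

The limit is always less than $2$, and it tends to $0$ as $\theta\to1$. So, from the mode, the hybrid chain loses less than a factor of two asymptotically, and its gain can be arbitrarily large.

For a numerical comparison, take $\theta=1/2$, as in [9]. Then $\rho=4/5$, and Theorem 2.5(iii) reads
$$\|\mu P^t-\pi\|_1^2\le2\Big(\frac45\Big)^t\log\frac{(n+1)!}2$$
for every $s$ and every initial distribution. The table gives numbers of sweeps that suffice for the accuracies considered in [9].

| $n$ | $s$ | $\ell^1$ error at most | sweeps in [9] | sweeps by Theorem 2.5(iii) |
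|---|---|---|---|---|
| 30 | 12 | 0.00372 | 20 000 | 73 |
| 40 | 22 | 0.00989 | 15 000 000 | 66 |

*Remark* 3.3. We have not determined the cutoff window or the limit profile of the full chain. The first inequality in (3.1), with the variance bound, shows that the chain started from $\sigma_0$ is still far from $\pi$ at time
$$\frac{\log n-\log\log n}{\log\frac1{1-\theta}}-a_n$$
whenever $a_n\to\infty$. We conjecture that the corresponding upper bound holds, so that the window is bounded.
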